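# The sharp amount of non-separability in discrete mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomes, Mohr and Souza proved uniqueness and exponential convergence to equilibrium for discrete time mean field games with $d$ states, under monotonicity and concavity hypotheses. We consider their entropy penalized model, with continuous costs $c_{ij}(\pi)$ and entropy parameter $\epsilon>0$. We show that their monotonicity hypothesis forces the cost to be separable, and we determine how much separability can be relaxed.

Let $c_{ij}(\pi)=W_i(\pi)+C_{ij}(\pi)$, where $W$ is $\gamma$-strongly monotone and each $C_{ij}$ is $L$-Lipschitz, both in the $\ell^1$ norm. If $L<\gamma/(2d-2)$, uniqueness and exponential convergence hold for every $\epsilon>0$. The constant is optimal: for each larger $L$ and each sufficiently small $\epsilon$, some affine cost in this class has two stationary solutions. We also find the optimal constant for every other norm.

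For $d\ge3$ we determine the $\ell^1$ threshold at fixed $\epsilon$ within a factor of two. We also show that, for $d\geq 3$ and small $\epsilon$, the initial-terminal value problem can have several solutions once $L>\gamma/(2d-4)$. Finally, when each cost increases with the occupation of the departure state alone, the relative spread of the slopes that can be tolerated for all $\epsilon$ is of order $1/d$.

## 1. Introduction

This paper concerns the discrete time, finite state mean field games of Gomes, Mohr and Souza [10]. Adapting the monotonicity method of Lasry and Lions [12], they proved uniqueness for the stationary and the initial-terminal value problems, and exponential convergence to equilibrium. Their running example is the entropy penalized model, in which the cost of each move may depend on the distribution of the agents. We ask how general this dependence can be if their conclusions are to hold.

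The model is as follows. Let $d\ge2$, let $\mathbb S\subset\mathbb R^d$ be the probability simplex, and let $H=\{x\in\mathbb R^d:\sum_i x_i=0\}$. Fix $\epsilon>0$ and a continuous cost $c:\mathbb S\to\mathbb R^{d\times d}$. Given the distribution $\pi$ and the future cost $V$, an agent in state $i$ chooses transition probabilities to minimize $\sum_jP_{ij}(c_{ij}(\pi)+\epsilon\ln P_{ij}+V_j)$. The minimum and the minimizer are

$$\mathcal G_\pi(V)_i=-\epsilon\ln\sum_je^{-(c_{ij}(\pi)+V_j)/\epsilon},\qquad P_{ij}(\pi,V)=e^{(\mathcal G_\pi(V)_i-c_{ij}(\pi)-V_j)/\epsilon}.$$

**Definition 1.** A sequence $(\pi^n,V^n)$ is a *solution* if $V^n=\mathcal G_{\pi^n}(V^{n+1})$ and $\pi^{n+1}=\pi^nP(\pi^n,V^{n+1})$. Equivalently, there are positive stochastic matrices $P^n$ with

$$c_{ij}(\pi^n)+\epsilon\ln P^n_{ij}=V^n_i-V^{n+1}_j,\qquad \pi^{n+1}=\pi^nP^n.\tag{1}$$

A pair $(\bar\pi,\bar V)$ is a *stationary solution*, with critical value $\lambda$, if $(\bar\pi,\bar V-n\lambda)$ is a solution.

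Stationary solutions exist, and so do solutions with prescribed initial distribution and terminal cost [10, Proposition 9 and Theorem 5]. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and put $\|V\|_\#=\inf_{a\in\mathbb R}\|V+a\|$. The entrywise $\ell^1$ and $\ell^2$ norms are written $|\cdot|_1$ and $|\cdot|_2$.

**Definition 2.** The game is *regular* if the three conclusions of [10, Theorems 4, 6 and 7] hold:

- **(S)** The stationary solution is unique, up to adding a constant to $\bar V$.
- **(U)** For all $N\geq1$, $\pi^0$ and $V^N$, there is exactly one solution with these data.
- **(E)** There are a stationary solution and constants $K$ and $\theta<1$ such that every solution on $-N\le n\le N$, $N\geq 1$, satisfies $\|\pi^0-\bar\pi\|+\|V^0-\bar V\|_\#\le K\theta^N$.

We first show that the monotonicity hypothesis of [10] only allows costs $W_i(\pi)+C_{ij}$ with $C$ constant. We therefore let $C$ depend on $\pi$ with Lipschitz constant $L$, and compare $L$ with the monotonicity constant $\gamma$ of $W$.

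There are two established approaches to non-separable costs. The first uses a contraction and requires large entropy; see [10, Proposition 10], [8] and [2]. The second, due to Lions, absorbs the non-separable term into the convexity of the control cost; see [1], and [11] for graphs. A recent uniqueness theorem for non-separable finite state games in continuous time is [6]. In the present model, with the $\ell^1$ norm, absorption gives the condition

$$L+\frac{L^2}{4\epsilon}<\gamma,\tag{2}$$

which allows no fixed $L>0$ as $\epsilon\to0$. The convergence theorems of [7] and [4], which relax monotonicity, concern diffusions and use the noise. On the negative side, the non-uniqueness examples of [3] and [5] rely on agents who prefer to imitate each other.

We show that the true threshold stays positive as $\epsilon\to0$. In the $\ell^1$ norm, the threshold valid for all $\epsilon$ is exactly $\gamma/(2d-2)$. We are not aware of an earlier result of this kind. The positive half tests (1) against an electrical current, where the usual argument tests it against the difference of two flows of agents. The negative half sends this current along a path that is as long as possible.

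The paper is organized as follows. The assumptions are listed in §2, and separability is proved in §3, proposition 1. In §4 we establish the basic estimate, and in §5 we deduce regularity, theorem 1. The examples with several stationary solutions are in §6. They give the exact threshold, theorem 2, its dependence on $\epsilon$, theorem 3, and its order for local congestion, theorem 4. In §7 we show that (U) fails just above the threshold, theorem 5. The costs in our examples depend on $\epsilon$, and we do not treat the case of equality in the thresholds.

## 2. Main Assumptions

Throughout, $\gamma>0$ and $L\ge0$. We consider two classes of costs. The first consists of perturbations of a monotone separable cost.

**Assumption 1.** We have $c_{ij}(\pi)=W_i(\pi)+C_{ij}(\pi)$, where $W$ is continuous and, for all $\pi,\tilde\pi\in\mathbb S$ and all $i,j$,

$$(\pi-\tilde\pi)\cdot(W(\pi)-W(\tilde\pi))\ge\gamma\|\pi-\tilde\pi\|^2,\qquad |C_{ij}(\pi)-C_{ij}(\tilde\pi)|\le L\|\pi-\tilde\pi\|.$$

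In the second, crowding in a state affects the moves out of that state at different rates.

**Assumption 2.** Each $c_{ij}$ is a function of $\pi_i$ only, and its difference quotients lie in $[\gamma-L,\gamma+L]$.

The thresholds involve the quantities

$$\mathcal N(x)=\sum_{i<k}|x_i-x_k|,\qquad \Gamma=\max\{\mathcal N(x):x\in H,\ \|x\|=1\},\qquad \omega_d=\frac1{\sin(90^\circ/d)}.$$

If $x_1\ge\dots\ge x_d$, then $\mathcal N(x)=\sum_i(d+1-2i)x_i$. Hence $\Gamma=d-1$ for the $\ell^1$ norm, and $\Gamma=\sqrt{d(d^2-1)/3}$ for the Euclidean norm. We also set

$$L_-=\min_{1\le t\le 2d-2}\frac{\gamma+\epsilon(t-1)^2}{t},\qquad L_+=\min_{1\le t\le 2d-2}\frac{\gamma+\epsilon(t^2-1)}{t}.$$

The next assumption is the smallness condition used in §4 and §5.

**Assumption 3.** One of the following holds:

- **(a)** assumption 1, with $L<\gamma/(2\Gamma)$;
- **(b)** assumption 1 in the $\ell^1$ norm, with $L<L_-$;
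- **(c)** assumption 2, with $L<\gamma/(d/2+\omega_d)$.

In case (c) we take $\|\cdot\|=|\cdot|_2$. Conditions (a) and (c) do not involve $\epsilon$. If the restriction $t\le2d-2$ is removed from $L_-$, condition (b) becomes (2).

## 3. The Monotonicity of $\mathcal G$

Assumption 8 of [10] requires that, for all $\pi,\tilde\pi\in\mathbb S$ and all $V,\tilde V\in\mathbb R^d$,

$$\tilde\pi\cdot(\mathcal G_{\tilde\pi}(V)-\mathcal G_\pi(V))+\pi\cdot(\mathcal G_\pi(\tilde V)-\mathcal G_{\tilde\pi}(\tilde V))\ge\gamma\|\pi-\tilde\pi\|^2.\tag{3}$$

Separable costs are given there as an example. In the entropy penalized model there is no other example.

**Proposition 1.** *A continuous cost satisfies (3) if and only if it satisfies assumption 1 with $L=0$.*

*Proof.* If $c_{ij}(\pi)=W_i(\pi)+C_{ij}$ with $C$ constant, then (3) is exactly the monotonicity of $W$. So it suffices to show that (3) implies this form.

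Write $e^{-c_{ij}(\pi)/\epsilon}=e^{-W_i(\pi)/\epsilon}q_{ij}(\pi)$, where each row $q_i(\pi)$ is a probability vector. We must show that $q$ is constant.

Let $\Delta=\mathcal G_{\tilde\pi}-\mathcal G_\pi$. By (3),

$$\pi\cdot(\Delta(\tilde V)-\Delta(V))\le(\tilde\pi-\pi)\cdot\Delta(V)\le|\tilde\pi-\pi|_1\max_{i,j}|c_{ij}(\tilde\pi)-c_{ij}(\pi)|.$$

Take one of $V,\tilde V$ equal to $0$ and the other equal to $-\epsilon\ln z$, where $z$ is a positive vector. We obtain

$$\sup_{z>0}\Big|\sum_i\pi_i\ln\frac{q_i(\tilde\pi)\cdot z}{q_i(\pi)\cdot z}\Big|=o(|\tilde\pi-\pi|_1)\qquad\text{as }\tilde\pi\to\pi.\tag{4}$$

Among the positive $\pi\in\mathbb S$, let $O$ be the set where the number of distinct rows of $q(\pi)$ is largest. Near a point $\pi\in O$, distinct rows stay distinct. By maximality, equal rows stay equal. In particular $O$ is open.

Let $q^1,\dots,q^r$ be the distinct rows at $\pi\in O$. Let $m_a>0$ be the mass of the states with row $q^a$, and let $f^a\in H$ be the increment of that row from $\pi$ to $\tilde\pi$. Uniformly in $z$, the sum in (4) equals

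$$\sum_am_a\frac{f^a\cdot z}{q^a\cdot z}+O(|f|_1^2).$$

The first term, as a function of $z$, depends injectively on $f\in H^r$. Indeed, suppose that it vanishes identically. Clear denominators and restrict the resulting polynomial identity to the hyperplane $q^a\cdot z=0$. No other $q^b$ is proportional to $q^a$, so $f^a\cdot z$ vanishes on this hyperplane. Thus $f^a$ is a multiple of $q^a$, and $f^a\in H$ gives $f^a=0$.

It now follows from (4) that $|f|_1=o(|\tilde\pi-\pi|_1)$. So $q$ has zero derivative on $O$ and is locally constant there. For $\pi^*\in O$, the set of positive $\pi$ with $q(\pi)=q(\pi^*)$ is relatively closed. It is contained in $O$, so it is also open. By connectedness and continuity, $q$ is constant on $\mathbb S$. ∎

## 4. The Transition Matrix

Here we compare one step of two solutions. In §4.1 we recover a step from its two marginals. In §4.2 we bound electrical currents independently of the conductances, and in §4.3 we use them as test functions. The *marginals* of a matrix are its vectors of row sums and of column sums, in this order.

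### 4.1 Prescribed marginals

**Lemma 1.** *Let $\mu,\nu\in\mathbb S$ be positive and let $b$ be a real matrix. There is a unique positive matrix $\eta$ with marginals $(\mu,\nu)$ such that*

$$b_{ij}+\epsilon\ln(\eta_{ij}/\mu_i)=U_i-U'_j\tag{5}$$

*for some vectors $U,U'$. These vectors are unique up to a common constant. With the normalization $U'\in H$, the triple $(\eta,U,U')$ is a smooth function of $(\mu,\nu,b)$. Moreover, $\eta$ minimizes $\sum\eta_{ij}(b_{ij}+\epsilon\ln\eta_{ij})$ among nonnegative matrices with these marginals.*

*Proof.* Existence and uniqueness are Sinkhorn's scaling theorem [13], applied to $e^{-b_{ij}/\epsilon}$. Up to signs, the derivative of the marginals with respect to $(U,U')$ is the Laplacian of a connected weighted graph. The implicit function theorem therefore gives smoothness. Finally, (5) is the Lagrange condition for the convex minimization problem. ∎

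Replacing $b_{ij}$ by $b_{ij}+W_i$ changes neither $\eta$ nor $U'$.

### 4.2 Currents

Let $\eta$ be a positive matrix and let $x,y\in H$. The *current* $A_\eta(x,y)$ is the minimizer of $\sum A_{ij}^2/\eta_{ij}$ among real matrices with marginals $(x,y)$. It is linear in $(x,y)$ and has the form $A_{ij}=\eta_{ij}(u_i-v_j)$. In particular,

$$\sum_{ij}A_{ij}Y_{ij}/\eta_{ij}\ \text{ depends on a matrix $Y$ only through its marginals.}\tag{6}$$

We call a matrix $A$ *admissible for $(x,y)$* if it has row sums $x$ and

$$|A|_1\le\mathcal N(x)+\mathcal N(y),\qquad \sum_{ij}|x_i||A_{ij}|\le\frac d2|x|_2^2+\omega_d|x|_2|y|_2.\tag{7}$$

These matrices form a closed convex set. It is classical that weighted least squares solutions are bounded independently of the weights; see [14]. We need the following explicit bounds.

**Lemma 2.** *The current $A_\eta(x,y)$ is admissible for $(x,y)$. For every stochastic matrix $P$, the matrix $(x_iP_{ij})$ is admissible for $(x,0)$.*

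*Proof.* First let $A=A_\eta(x,0)$, and order the rows so that $u_1\ge\dots\ge u_d$. In each column the positive entries come first, and the entries add up to zero. Hence $S_{mj}=\sum_{i\le m}A_{ij}\ge0$. Put

$$X_m=\sum_jS_{mj}=x_1+\dots+x_m,$$

so that $X_0=X_d=0$. Since $|A_{ij}|\le S_{i-1,j}+S_{ij}$, we have $\sum_j|A_{ij}|\le X_{i-1}+X_i$. Therefore

$$|A|_1\le2\sum_mX_m=\sum_{i<k}(x_i-x_k)\le\mathcal N(x).\tag{8}$$

Let $\hat X_m\ge X_m$ be the partial sums of the positive parts of the $x_i$. Since $\sum_ix_i(X_{i-1}+X_i)=0$,

$$\sum_{ij}|x_i||A_{ij}|\le2\sum_{x_i>0}x_i(X_{i-1}+X_i)\le2\hat X_d^2=\tfrac12|x|_1^2\le\tfrac d2|x|_2^2.\tag{9}$$

Also $\sum_i|A_{ij}|=2\max_mS_{mj}$, so

$$\sum_j\Big(\sum_i|A_{ij}|\Big)^2\le4\sum_mX_m^2\le\omega_d^2\sum_m(X_m-X_{m-1})^2=\omega_d^2|x|_2^2.\tag{10}$$

The second inequality is the discrete Wirtinger inequality [9], valid whenever $X_0=X_d=0$.

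By transposition, (8) and (10) hold for $A_\eta(0,y)$, with $y$ in place of $x$ and with rows and columns exchanged. Now write $A_\eta(x,y)=A_\eta(x,0)+A_\eta(0,y)$. The first bound in (7) follows from (8). The second follows from (9), the transpose of (10), and the Cauchy–Schwarz inequality.

For the last assertion, use $d\ge2$ and $2\mathcal N(x)=\sum_{i,k}|x_i-x_k|\ge d|x|_1$. ∎

### 4.3 The basic estimate

Given two solutions, we write

$$x^n=\pi^n-\tilde\pi^n,\qquad\Phi_n=x^n\cdot(V^n-\tilde V^n).$$

**Lemma 3.** *Suppose $\pi^n$ and $\tilde\pi^n$ are positive, and let $\delta c=c(\pi^n)-c(\tilde\pi^n)$. There is a matrix $A$, admissible for $(x^n,x^{n+1})$, such that*

$$\Phi_n-\Phi_{n+1}\ge\sum_{ij}A_{ij}\,\delta c_{ij}+\epsilon\,(|A|_1-|x^n|_1)^2.\tag{11}$$

*If $V^{n+1}=\tilde V^{n+1}$, then $A$ can be chosen admissible for $(x^n,0)$.*

*Proof.* Put $x=x^n$ and $y=x^{n+1}$. Let $(\mu^s,\nu^s,b^s)$, $0\le s\le1$, be the segment from $(\tilde\pi^n,\tilde\pi^{n+1},c(\tilde\pi^n))$ to $(\pi^n,\pi^{n+1},c(\pi^n))$. Apply lemma 1 along it. By (1), the vectors $(U,U')$ at the two endpoints are $(\tilde V^n,\tilde V^{n+1})$ and $(V^n,V^{n+1})$, up to constants.

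Differentiating (5) in $s$ gives

$$\delta c_{ij}+\epsilon\Big(\frac{\dot\eta_{ij}}{\eta_{ij}}-\frac{x_i}{\mu_i}\Big)=\dot U_i-\dot U'_j.$$

Multiply by $A^s=A_{\eta^s}(x,y)$ and sum. Since $\dot\eta$ has marginals $(x,y)$, (6) yields

$$x\cdot\dot U-y\cdot\dot U'=\sum A^s_{ij}\delta c_{ij}+\epsilon Q^s,$$

where

$$Q^s=\sum_{ij}\frac{(A^s_{ij})^2}{\eta_{ij}}-\sum_i\frac{x_i^2}{\mu_i}=\sum_{ij}\frac{(A^s_{ij}-x_i\eta_{ij}/\mu_i)^2}{\eta_{ij}}.\tag{12}$$

As $\eta$ has total mass one, the Cauchy–Schwarz inequality gives $Q^s\ge(|A^s|_1-|x|_1)^2$.

Let $A=\int_0^1A^s\,ds$, which is admissible by lemma 2. We have $|x|_1\le|A|_1\le\int_0^1|A^s|_1\,ds$. Integrating in $s$ and using Jensen's inequality proves (11).

If $V^{n+1}=\tilde V^{n+1}$, differentiate the formula for $\mathcal G$ along the segment of costs. This gives $V^n_i-\tilde V^n_i=\sum_j\hat P_{ij}\delta c_{ij}$ for a stochastic matrix $\hat P$. Then (11) holds with equality for $A_{ij}=x_i\hat P_{ij}$. ∎

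**Proposition 2.** *Suppose assumption 3 holds. There are $\sigma>0$ and $k\ge0$ such that, for any two solutions with $\pi^n,\tilde\pi^n$ positive,*

$$\Phi_n-\Phi_{n+1}\ge(\sigma+k)\|x^n\|^2-k\|x^{n+1}\|^2.\tag{13}$$

*If $V^{n+1}=\tilde V^{n+1}$, the last term can be omitted.*

*Proof.* Let $A$ be given by lemma 3. It is admissible for $(x,y)$, where $x=x^n$ and $y$ is $x^{n+1}$ or $0$, respectively. Put $a=\|x\|$ and $a'=\|y\|$. We bound the right side of (11) from below by $(\sigma+k)a^2-ka'^2$.

In case (a), it is at least $\gamma a^2-La|A|_1\ge\gamma a^2-L\Gamma a(a+a')$. We take $k=L\Gamma/2$ and $\sigma=\gamma-2L\Gamma$.

In case (c), we have $|\delta c_{ij}-\gamma x_i|\le L|x_i|$. So the right side of (11) is at least $\gamma a^2-L(\frac d2a^2+\omega_daa')$. We take $k=L\omega_d/2$ and $\sigma=\gamma-L(d/2+\omega_d)$.

In case (b), we may assume $a>0$. Put $D=2d-2$ and $t=|A|_1/a\geq1$. The right side of (11) is at least $a^2\varphi(t)$, where

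$$\varphi(t)=\gamma-Lt+\epsilon(t-1)^2.$$

Since $L<L_-$, the number $\sigma=\min_{[1,D]}\varphi$ is positive. Let $k=\frac D4\max\{0,-\varphi'(D)\}$. By convexity,

$$\varphi(t)\ge\sigma-\frac{4k}D(t-D)\qquad\text{for all }t\ge1.$$

By (7), $t\le\frac D2(1+a'/a)$. Hence $\frac4D(t-D)\le2(a'/a-1)\le(a'/a)^2-1$, and the claim follows. ∎

## 5. Uniqueness and Convergence to Equilibrium

With proposition 2 in hand, we follow the summation and iteration arguments of [10].

**Theorem 1.** *If assumption 3 holds, the game is regular. In cases (a) and (c) this is so for every $\epsilon>0$.*

*Proof.* **(S)** Stationary distributions are positive. For two stationary solutions, $x^n$ and $\Phi_n$ do not depend on $n$, so (13) gives $x^n=0$. By lemma 1, the two pairs $(\bar V+\lambda,\bar V)$ then agree up to a common constant.

**(U)** Consider two solutions with the same $\pi^0$ and $V^N$. The case $N=1$ is immediate, so let $N\geq2$. Subtract the two versions of (1) at $n=0$, multiply by $\pi^0_i(P^0_{ij}-\tilde P^0_{ij})$ and sum. This gives

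$$-\Phi_1=\epsilon\sum_{ij}\pi^0_i(P^0_{ij}-\tilde P^0_{ij})\ln(P^0_{ij}/\tilde P^0_{ij})\ge0.$$

The distributions are positive for $n\ge1$. Add (13) for $1\le n\le N-1$, omitting its last term at $n=N-1$. We get

$$0\ge\Phi_1\ge\sigma\sum_{n=1}^{N-1}\|x^n\|^2.$$

So the distributions agree up to time $N-1$. Backward induction gives $V^n=\tilde V^n$ for all $n$, and then $\pi^N=\tilde\pi^N$.

**(E)** Compare a solution on $[-N,N]$ with the stationary one. Let $M=\max_{i,j,\pi}|c_{ij}(\pi)|$. Any two components of $\mathcal G_\pi(V)$ differ by at most $2M$. Hence $P^n_{ij}\ge p:=e^{-4M/\epsilon}/d$ for $n\le N-2$, and $\pi^n_i\ge p$ for $|n|\le N-1$. The stationary solution satisfies the same bounds.

By lemma 1 and the remark after it, $V^n$ modulo constants is a smooth function of $(\pi^{n-1},\pi^n,C(\pi^{n-1}))$. In case (c) we take $C=c$ here. These arguments stay in a fixed compact convex set, and $C$ is Lipschitz. Thus

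$$\|V^n-\bar V\|_\#\le K_1(\|x^{n-1}\|+\|x^n\|),\qquad|n|\le N-2.\tag{14}$$

Let $F_m=\sum_{|n|\le m}\|x^n\|^2$. For $0\le m\le N-4$, add (13) over $|n|\le m+1$ and use (14):

$$\sigma F_m\le\Phi_{-m-1}-\Phi_{m+2}+k\|x^{m+2}\|^2\le K_2(F_{m+2}-F_m).$$

The right side is bounded independently of $m$, $N$ and the data, hence so is $F_m$. The same inequality gives $F_m\le\frac{K_2}{K_2+\sigma}F_{m+2}$. By iteration, $F_1$ is exponentially small in $N$. Together with (14) this proves (E) for large $N$. The remaining $N$ are covered by enlarging $K$. ∎

The constants $K$ and $\theta$ in (E) may depend on $\epsilon$ and on the cost.

## 6. Non-uniqueness of Stationary Solutions

We now construct games with two different stationary distributions. Such games violate both (S) and (E). The general construction is in §6.1. We apply it to assumption 1 in §6.2 and §6.3, and to assumption 2 in §6.4.

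### 6.1 Prescribing two stationary solutions

A *stationary flow* is a nonnegative matrix $\eta$ with marginals $(\pi,\pi)$ for some $\pi\in\mathbb S$. A set $T$ of pairs $(i,j)$ is a *tree* if it is a spanning tree of the complete bipartite graph on the rows and the columns.

Two facts about a tree $T$ follow by removing leaves one at a time:

- Any two vectors with equal sums are the marginals of exactly one real matrix supported in $T$.
- Any function on $T$ can be written as $v_i-v_j-w_i$. The vector $w$ is unique and depends linearly on the function.

**Lemma 4.** *Let $\eta^\pm$ be stationary flows whose support is exactly a tree $T$. Let $\pi^\pm$ be their marginals and $P^\pm_{ij}=\eta^\pm_{ij}/\pi_i^\pm$. Given a matrix $E$, define $w$ by*

$$w_i+E_{ij}+\epsilon\ln(P^+_{ij}/P^-_{ij})=v_i-v_j,\qquad(i,j)\in T.\tag{15}$$

*There are a vector $w'$, as close to $w$ as we wish, and matrices $c^\pm$ with $c^+_{ij}-c^-_{ij}=w'_i+E_{ij}$, having the following property. If a cost satisfies $c(\pi^\pm)=c^\pm+\lambda^\pm$ for some scalars $\lambda^\pm$, then $\pi^+$ and $\pi^-$ are both stationary distributions.*

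*Proof.* Let $b^-$ equal $0$ on $T$ and $M$ off $T$, and let $b^+=b^-+E$. Apply lemma 1 to $(\pi^\pm,\pi^\pm,b^\pm)$, obtaining $\eta^{\pm,M}$, $U^\pm$ and $U'^\pm$.

Comparison with $\eta^\pm$ in the minimization problem shows that $\eta^{\pm,M}$ has mass $O(1/M)$ off $T$. A matrix supported in $T$ is determined by its marginals, so $\eta^{\pm,M}\to\eta^\pm$ as $M\to\infty$.

Put $c^\pm_{ij}=b^\pm_{ij}+U'^\pm_i-U^\pm_i$. Then

$$c^\pm_{ij}+\epsilon\ln(\eta^{\pm,M}_{ij}/\pi_i^\pm)=U'^\pm_i-U'^\pm_j.$$

This is the stationary equation with critical value $0$. Adding a scalar to the cost only changes the critical value.

Finally, $c^+_{ij}-c^-_{ij}=w^M_i+E_{ij}$, where $w^M$ solves (15) with $\eta^{\pm,M}$ in place of $\eta^\pm$. Hence $w^M\to w$. ∎

### 6.2 The exact threshold

Consider the tree

$$T_d=\{(i,j):i+j=d+1\ \text{ or }\ i+j=d+2\}.$$

It is the path that visits row $1$, column $d$, row $2$, column $d-1$, and so on. For $x\in H$ with partial sums $X_m$, the matrix $Z=Z(x)$ supported in $T_d$ with marginals $(x,x)$ is

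$$Z_{i,d+1-i}=X_i+X_{d+1-i},\qquad Z_{i+1,d+1-i}=-(X_i+X_{d-i}).$$

It is symmetric. If $x\ne0$ is nonincreasing, then $X_m>0$ for $0<m<d$. In that case no entry of $Z$ on $T_d$ vanishes, and

$$|Z|_1=4\sum_mX_m=2\mathcal N(x).\tag{16}$$

So the first bound in (7) is attained. We now make every move cheaper or more expensive according to the sign of $Z$.

**Proposition 3.** *Suppose that $x\in H$ and $Z=Z(x)$ satisfy*

$$L\|x\|\,|Z|_1>\gamma\|x\|^2+\epsilon\,(|Z|_1^2-|x|_1^2).\tag{17}$$

*Then some affine cost satisfying assumption 1 has two different stationary distributions.*

*Proof.* Each entry of $Z$ on $T_d$ is a nonzero linear form in $x$. After a small perturbation of $x$, we may assume that none of them vanishes. For small $\tau>0$ define

$$\eta^-_{ij}=|Z_{ij}|/|Z|_1,\qquad\eta^+=\eta^-+\tau Z,\qquad E_{ij}=-\tau L\|x\|\operatorname{sgn}Z_{ij}.$$

By symmetry, $\eta^\pm$ are stationary flows. Their support is $T_d$, and $\pi^+-\pi^-=\tau x$.

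Multiply (15) by $Z_{ij}$ and sum. The right side cancels, and we find

$$w\cdot x=\tau L\|x\|\,|Z|_1-\epsilon\tau\Big(\sum_{T_d}\frac{Z_{ij}^2}{\eta^-_{ij}}-\sum_i\frac{x_i^2}{\pi^-_i}\Big)+O(\tau^2).$$

The first sum equals $|Z|_1^2$, and the second is at least $|x|_1^2$. By (17), we can fix $\tau$ so small that $\xi=\tau x$ satisfies $w\cdot\xi>\gamma\|\xi\|^2$. Choose $w'$ and $c^\pm$ in lemma 4 so that $w'\cdot\xi>\gamma\|\xi\|^2$ as well.

Next we extend the data to an affine cost. Let

$$\Pi z=z-\frac{w'\cdot z}{w'\cdot\xi}\,\xi,\qquad B=\frac{w'w'^{\mathsf T}}{w'\cdot\xi}+M\,\Pi^{\mathsf T}\Pi.$$

Then $B\xi=w'$. On the unit sphere of $H$, the quadratic form of the first term exceeds $\gamma$ near $\pm\xi/\|\xi\|$. Away from these two points, $|\Pi z|_2$ is bounded below. So for $M$ large, $z\cdot Bz\ge\gamma\|z\|^2$ on $H$.

Take a linear form $\ell$ of norm one with $\ell(x)=\|x\|$, and set

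$$c_{ij}(\pi)=\big(B(\pi-\pi^-)\big)_i+c^-_{ij}-L\operatorname{sgn}(Z_{ij})\,\ell(\pi-\pi^-).$$

This cost satisfies assumption 1, and $c(\pi^\pm)=c^\pm$. ∎

**Theorem 2.** *Let $d\ge2$ and fix any norm.*

*(a) If $L<\gamma/(2\Gamma)$, every game satisfying assumption 1 is regular, for every $\epsilon>0$.*

*(b) If $L>\gamma/(2\Gamma)$ and $0<\epsilon\le(2\Gamma L-\gamma)/(4\Gamma^2)$, some affine cost satisfying assumption 1 has two different stationary distributions.*

*Proof.* Part (a) is contained in theorem 1. For (b), choose $x\in H$ with $\|x\|=1$ and $\mathcal N(x)=\Gamma$. Label the states so that $x$ is nonincreasing. By (16), $|Z|_1=2\Gamma$, and so (17) holds. ∎

### 6.3 Dependence on the entropy

Fix $\epsilon$ and use the $\ell^1$ norm. Let $L^*$ be the supremum of those $L$ for which every game satisfying assumption 1 is regular.

**Theorem 3.** *Let $d\ge3$ and $t_*=\min\{2d-2,\sqrt{1+\gamma/\epsilon}\}$. Then*

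$$\frac\gamma{t_*}\le L_-\le L^*\le L_+\le\frac{2\gamma}{t_*},\qquad\frac{L_+}{L_-}\le\frac{t_*+1}{t_*-1}.$$

*Proof.* Theorem 1 gives $L_-\le L^*$.

The function $t(x)=|Z(x)|_1/|x|_1$ is continuous on the connected set $H\setminus\{0\}$. By (16), it equals $2d-2$ at $e_1-e_d$. Let $l=\lfloor d/2\rfloor+1$, so that $(l,l)\in T_d$ and $1<l<d$. For $x=e_1+e_d-2e_l$, the nonzero entries of $Z$ are $Z_{1d}=Z_{d1}=1$ and $Z_{ll}=-2$, so $t(x)=1$. Hence $t$ takes every value in $[1,2d-2]$.

Condition (17) reads $Lt>\gamma+\epsilon(t^2-1)$. Proposition 3 therefore gives $L^*\le L_+$.

The minimum defining $L_-$ is attained at $t_*$, so $L_-\geq\gamma/t_*$. The two remaining bounds follow by taking $t=t_*$ in $L_+$ and using $\epsilon(t_*^2-1)\le\gamma$. ∎

Thus $L^*$ is comparable to $\gamma/d+\min\{\gamma,\sqrt{\gamma\epsilon}\}$, with absolute constants. Moreover $L^*/L_-\to1$ when $d\to\infty$ and $\epsilon/\gamma\to0$, at any relative speed. Condition (2) has the right order when $\epsilon\gtrsim\gamma/d^2$, and is far from optimal when $\epsilon\ll\gamma/d^2$.

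### 6.4 Local congestion

The costs of §6.2 are nonlocal, and the matrix $B$ may be large. The order $1/d$ does not depend on either feature.

**Theorem 4.** *Let $d\ge2$ and $m=\lfloor d/2\rfloor$.*

*(a) If $L<\gamma/(d/2+\omega_d)$, and in particular if $L\le0.8\,\gamma/d$, every game satisfying assumption 2 is regular, for every $\epsilon>0$.*

*(b) If $L>\gamma/(2m)$, then for each sufficiently small $\epsilon$ some affine cost satisfying assumption 2 has two different stationary distributions.*

*Proof.* Part (a) follows from theorem 1 and the bound $\omega_d\le d/\sqrt2$.

For (b), suppose first that $d=2m$. Let $T$ consist of the pairs $(i,j)$ with $j\equiv i+m$ or $j\equiv i+m-1\pmod{2m}$, except $(m+1,2m)$. As a bipartite graph, this is a Hamiltonian cycle with one edge removed, so it is a tree.

As a directed graph on the states, $T$ is strongly connected. Indeed, each pair $\{i,i+m\}$ is a 2-cycle, and the moves $i\to i+m-1$, $i\le m$, join these pairs cyclically.

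Let $v_i=i$. Put $x_i=-m$ for $i\le m$ and $x_i=m$ for $i>m$. On $T$, the number $v_i-v_j-\frac12$ equals $x_i\pm\frac12$. Therefore

$$v_i-v_j-\tfrac12=s_{ij}x_i,\qquad|s_{ij}-1|<L/\gamma,\qquad(i,j)\in T.\tag{18}$$

If $d=2m+1$, add the pairs $(1,d)$ and $(d,m)$. The result is again a strongly connected tree. For small $\delta>0$, put $v_d=m+\frac12+\delta$ and $x_d=\delta$, and change $x_1$ to $-m-\delta$. Then (18) still holds, with $s_{1d}=s_{dm}=1$.

In both cases $x\in H$ has no zero component. Set $s_{ij}=1$ off $T$. By strong connectivity, there is a stationary flow $\eta^-$ with support $T$. Let $Z$ be supported in $T$ with marginals $(x,x)$. Fix $\tau>0$ so small that $\eta^+=\eta^-+\tau Z$ is positive on $T$.

Apply lemma 4 with $E_{ij}=\gamma\tau s_{ij}x_i$. By (18), the solution of (15) satisfies $w_i\to\gamma\tau/2$ as $\epsilon\to0$. We can arrange the same for $w'$.

Let $c_{ij}$ be the affine function of $\pi_i$ that equals $c^-_{ij}$ at $\pi_i^-$ and $c^+_{ij}-\gamma\tau/2$ at $\pi_i^+$. Its slope is

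$$\gamma s_{ij}+\frac{w'_i-\gamma\tau/2}{\tau x_i}.$$

This lies in $[\gamma-L,\gamma+L]$ for small $\epsilon$. By lemma 4, both $\pi^+$ and $\pi^-$ are stationary. ∎

For large $d$, the threshold for $Ld/\gamma$ therefore lies between $0.87$ and $1+o(1)$. We have not determined its exact value.

## 7. Non-uniqueness for the Initial-Terminal Value Problem

Two stationary solutions do not contradict (U), because they have different data. To violate (U), we use $d-1$ states to amplify a perturbation forward in time, as in §6.2. The remaining state carries its effect back to earlier decisions.

**Theorem 5.** *Let $d\ge3$, use the $\ell^1$ norm, and let $L>\gamma/(2d-4)$. There is a horizon $N$ such that, for each sufficiently small $\epsilon$, some affine cost satisfying assumption 1 admits two different solutions with the same $\pi^0$ and $V^N$.*

*Proof.* We construct a constant solution whose fixed point index is $-1$.

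Put $h=L(d-2)$. Decreasing $L$ if necessary, we may assume $h<\gamma<2h$. Fix $\gamma'\in(\gamma,2h)$. The parameters $N,\beta,R,\epsilon$ will be chosen in this order, subject to

$$\beta^2<g(\gamma'-\gamma),\qquad\text{where }g=N^{-2}.\tag{19}$$

**Step 1: the game.** Let $T=T_{d-1}$ be the tree of §6.2 on the first $d-1$ states. Let $\xi=(e_1-e_{d-1})/2$, and let $Z$ be the matrix supported in $T$ with marginals $(\xi,\xi)$. Put $\ell(x)=x_1-x_{d-1}$.

Choose a complement $H'$ of $\mathbb R\xi$ in $\{x\in H:x_d=0\}$. Introduce coordinates $(s,\rho,u)\in\mathbb R\times\mathbb R\times H'$ on $H$ by

$$x=s\xi+\frac{\rho(e_d-e_1)+u}{R}.$$

Let $B$ be a symmetric matrix such that, on $H$,

$$x\cdot Bx=\gamma's^2+2\beta s\rho+g\rho^2+|u|_2^2.$$

As $R\to\infty$, we have $|x|_1\to|s|$ uniformly on bounded sets of coordinates. By (19), $x\cdot Bx\ge\gamma|x|_1^2$ on $H$ for large $R$.

Fix a symmetric stationary flow $\eta^*$ with support $T\cup\{(d,d)\}$. Define $\eta$ by placing $\epsilon/(2R^2)$ at $(1,d)$ and $(d,1)$, placing $\epsilon^2$ at every other zero entry of $\eta^*$, and subtracting the added mass at $(d,d)$. For small $\epsilon$, this is a positive stationary flow. Let $\bar\pi$ be its marginal and $\bar P_{ij}=\eta_{ij}/\bar\pi_i$. Set

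$$c_{ij}(\pi)=-\epsilon\ln\bar P_{ij}+\dot c_{ij}(\pi-\bar\pi),\qquad \dot c_{ij}(x)=(Bx)_i-L\operatorname{sgn}(Z_{ij})\,\ell(x).$$

This cost satisfies assumption 1. The constant sequence $(\bar\pi,0)$ is a solution with data $\pi^0=\bar\pi$ and $V^N=0$.

**Step 2: the index.** Given $(\pi^1,\dots,\pi^{N-1})$, define $V^n=\mathcal G_{\pi^n}(V^{n+1})$ backwards from $V^N=0$. Then put $\mu^0=\pi^0=\bar\pi$ and $\mu^{n+1}=\mu^nP(\pi^n,V^{n+1})$.

This defines a smooth map $\Theta:(\pi^n)\mapsto(\mu^n)$ from $\mathbb S^{N-1}$ into its relative interior. Its fixed points are the solutions with the given data. The Brouwer degree of $\mathrm{id}-\Theta$ is $1$. It is therefore enough to show that $\det(I-\Theta')<0$ at the constant solution.

Let $x\in H^{N-1}$ and $y=\Theta'x$. All such sequences are extended by $0$ at $n=0$. Let $Y^n$ and $\dot V^n$ be the corresponding variations of $\mu^n_iP^n_{ij}$ and $V^n$. Linearizing (1) gives

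$$\dot c_{ij}(x^n)+\epsilon\Big(\frac{Y^n_{ij}}{\eta_{ij}}-\frac{y^n_i}{\bar\pi_i}\Big)=\dot V^n_i-\dot V^{n+1}_j.\tag{20}$$

For $z\in H^{N-1}$, put $A^n(z)=A_\eta(z^n,z^{n+1})$ when $n\le N-2$, and $A^{N-1}_{ij}(z)=z^{N-1}_i\bar P_{ij}$. Multiply (20) by $A^n_{ij}(z)$ and sum over $i,j,n$. The right side telescopes to zero, and the entropy term vanishes at $n=N-1$. By (6), we obtain $\mathcal D(z,x)+\epsilon\mathcal Q(z,y)=0$, where

$$\mathcal D(z,x)=\sum_{n=1}^{N-1}\sum_{ij}A^n_{ij}(z)\,\dot c_{ij}(x^n),$$

$$\mathcal Q(z,y)=\sum_{n=0}^{N-2}\Big(\sum_{ij}\frac{A^n_{ij}(z)A^n_{ij}(y)}{\eta_{ij}}-\sum_i\frac{z^n_iy^n_i}{\bar\pi_i}\Big).$$

By (12), $\mathcal Q(z,z)\ge0$. Equality forces $z^{n+1}=z^n\bar P$ for all $n\leq N-2$, and hence $z=0$. So $\mathcal Q$ is positive definite. Since

$$\epsilon\mathcal Q(z,(I-\Theta')x)=(\epsilon\mathcal Q+\mathcal D)(z,x),$$

the determinant of $I-\Theta'$ has the same sign as that of the bilinear form $\epsilon\mathcal Q+\mathcal D$.

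**Step 3: the limiting form.** For $a,a'\in H$, let $A^*(a,a')$ be the unique matrix with marginals $(a,a')$ that is supported in $T\cup\{(d,d),(1,d),(d,1)\}$ and satisfies $A^*_{1d}=-A^*_{d1}=(a'_d-a_d)/2$. It does not depend on $R$. We claim that, as $\epsilon\to0$,

$$A_\eta(a,a')\to A^*(a,a'),\qquad\epsilon\sum_{ij}\frac{A_\eta(a,a')_{ij}^2}{\eta_{ij}}\to R^2(a'_d-a_d)^2.\tag{21}$$

The currents are bounded, by lemma 2. Comparison with $A^*$ shows that the upper limit of the second expression is at most $R^2(a'_d-a_d)^2$. So any limit point $A$ vanishes wherever we set $\eta_{ij}=\epsilon^2$, and satisfies

$$2(A_{1d}^2+A_{d1}^2)\le(a'_d-a_d)^2.$$

Its marginals give $A_{1d}-A_{d1}=a'_d-a_d$. These conditions force $A=A^*$, and both limits in (21) follow.

The nonzero entries of $A^*(\xi,0)$ are $\frac12$ at $(i,d-i)$ and $-\frac12$ at $(i+1,d-i)$, for $1\le i\le d-2$. These signs agree with those of $Z$. The matrix $A^*(0,\xi)$ is the transpose. Therefore

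$$L\sum_{ij}\operatorname{sgn}(Z_{ij})A^*_{ij}(\xi,0)=L\sum_{ij}\operatorname{sgn}(Z_{ij})A^*_{ij}(0,\xi)=h.$$

The corresponding number for the last step, $L\sum\operatorname{sgn}(Z_{ij})\xi_i\bar P_{ij}$, converges to some $h'$ with $|h'|\le L\le h$.

Now write $\epsilon\mathcal Q+\mathcal D$ in the coordinates $(s_n,\rho_n,u_n)_{n=1}^{N-1}$. Let $\epsilon\to0$ and then $R\to\infty$. By (21) and polarization, its matrix converges to

$$\begin{pmatrix}J&\beta I&0\\ \beta I&S&0\\0&0&I\end{pmatrix},\qquad S=gI+\Lambda.\tag{22}$$

Here $J$ is lower bidiagonal, with subdiagonal entries $-h$. Its diagonal entries are $\gamma'-h>0$, except the last, which is $\gamma'-h'>0$. The matrix $\Lambda$ is that of the form $\sum_{n=0}^{N-2}(\rho_{n+1}-\rho_n)^2$, with $\rho_0=0$.

**Step 4: the sign.** The determinant of (22) is

$$\det J\,\det S\,\det(I-\beta^2G),\qquad G=S^{-1}J^{-1}.$$

The first two factors are positive. The matrix $S$ is positive definite and tridiagonal, with off-diagonal entries $-1$, so $S^{-1}$ has positive entries. The matrix $J^{-1}$ is nonnegative with positive diagonal. Hence $G$ has positive entries. By the Perron–Frobenius theorem, its spectral radius $r$ is a simple eigenvalue, and

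$$r\ge G_{11}\ge(S^{-1})_{1,N-1}(J^{-1})_{N-1,1}=\frac1{\det S}\cdot\frac1{\gamma'-h'}\Big(\frac h{\gamma'-h}\Big)^{N-2}.$$

We have $\det\Lambda=1$ and $(\Lambda^{-1})_{nn}=n$. Consequently,

$$\det S=\det(I+g\Lambda^{-1})\le e^{g\operatorname{tr}\Lambda^{-1}}\le e.$$

Since $h>\gamma'-h$, the number $r$ grows exponentially with $N$. Fix $N$ so large that $1/r<g(\gamma'-\gamma)$.

The polynomial $t\mapsto\det(I-tG)$ equals $1$ at $t=0$. Its first positive zero is $1/r$, and this zero is simple. Choose $\beta^2$ slightly larger than $1/r$. Then (19) holds, and (22) has negative determinant.

For $R$ large, and then for all sufficiently small $\epsilon$, the form $\epsilon\mathcal Q+\mathcal D$ has negative determinant as well. By step 2, there is a second solution. ∎

By theorems 1 and 5, for $d\geq3$ the $\ell^1$ threshold for (U) alone, uniformly in $\epsilon$, lies between $\gamma/(2d-2)$ and $\gamma/(2d-4)$. We have not determined its position in this interval.
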